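# What Ignorability of Increments Identifies in Causal Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis with irregular longitudinal data often treats the mediator and outcome as stochastic processes. Zeng et al. (2021) proposed an identifying assumption for this setting: over short intervals, increments of the mediator and of the potential outcomes are independent given the mediator history. We determine what this assumption identifies. Contrary to the published theorem, it does not justify the mediation formula. The history preceding the interval must also be assumed ignorable. Given that, the mediation effects are nonparametrically identified if and only if the mediator has a completeness property that depends only on its observed law. Under completeness, a conditional moment equation identifies the effects, allowing for nonlinear, lagged and heterogeneous responses. Solvability of this equation is the entire testable content of the assumptions. Without completeness, every real value of an effect is compatible with the data. We characterize all complete Gaussian mediators and give an explicit correction to the mediation formula. Brownian motion and its integrals are complete. Principal component models with three analytic components are not, on intervals that start at baseline.

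## 1. Introduction

Mediation analysis divides the effect of a treatment $Z$ on an outcome $Y$ into a part that passes through a mediator $M$ and a remainder. Robins and Greenland (1992) and Pearl (2001) defined these parts through potential outcomes. Under sequential ignorability they are identified by the mediation formula (Imai, Keele and Yamamoto, 2010). The framework has been extended to mediators recorded on a regular grid (VanderWeele and Tchetgen Tchetgen, 2017) and to functional mediators (Lindquist, 2012).

Zeng et al. (2021) considered sparse and irregular measurements of an underlying mediator process $M^t$ and outcome process $Y^t$. Write $\mathbf M^t$ for the mediator history up to $t$, $M^t(z)$ for the potential mediator, and $Y^t(z,m)$ for the potential outcome under a mediator path $m$. They assume that, for some $\varepsilon>0$ and conditionally on covariates,

$$
Y^u(z,m)-Y^t(z,m)\ \perp\!\!\!\perp\ M^u(z')-M^t(z')\mid Z,\mathbf M^t,\qquad 0<u-t<\varepsilon. \tag{1.1}
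$$

Their Theorem 1 states that, with an ignorable treatment and a Lipschitz condition, the average causal mediation effect (ACME) equals

$$
\tau^u_{\rm MF}(z)=\int E(Y^u\mid Z=z,\mathbf M^u=m)\,(P_1-P_0)(dm), \tag{1.2}
$$

where $P_z$ is the law of the mediator in arm $z$. Zeng et al. (2023) use a related condition for survival outcomes. However, (1.1) constrains only changes in the outcome, and it compares them only with the endpoint of the mediator. It is therefore natural to ask which effects it really identifies, and for which mediators.

Two lines of research come close to this question. Sun and Crawford (2022) and Ying (2022) identify effects of continuous-time treatment paths under conditions that exclude unmeasured confounding. Renson et al. (2023) and Shahn et al. (2022) allow such confounding in discrete time through parallel trends, and Huber and Oberhänsli (2026) and Deng, Wei and Ouyang (2026) apply parallel trends to mediation. The sequential versions of parallel trends make the current treatment ignorable for every later outcome trend. Condition (1.1) does not, so those results do not apply.

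In this paper, we give a necessary and sufficient condition for identification. We first show that (1.2) can be wrong and that the ACME can be unidentified (Section 2). We then prove that identification is equivalent to a completeness property of the mediator, and we find the exact testable implications (Section 3). Finally, we decide completeness for common mediator models and correct (1.2) for Gaussian mediators (Section 4). Proofs are in the Appendix.

Completeness plays the same role here as in nonparametric instrumental variable regression (Newey and Powell, 2003; Severini and Tripathi, 2006). The form we need resembles the completion of a financial market by options with a common maturity (Davis and Obłój, 2008).

## 2. Motivating Examples: Two Failures of the Mediation Formula

In both examples time runs over $[0,1]$, the treatment is randomized, and there are no covariates. Condition (1.1) holds for all $t<u$, and the potential outcomes are Lipschitz in $m$.

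### 2.1 An Unmeasured Trait

Let $B$ be a Brownian motion, regard $B_1$ as an unmeasured trait, and set

$$
M^t(z)=\int_0^tB_s\,ds+zt^2/2,\qquad Y^t(z,m)=3\int_0^tB_s\,ds-2tB_1 .
$$

The potential outcomes do not depend on $m$, so the ACME is zero. Given the history up to $t$, the two increments in (1.1) are jointly Gaussian with covariance

$$
3\cdot\frac{(u-t)^3}{3}-2(u-t)\cdot\frac{(u-t)^2}{2}=0.
$$

Thus (1.1) holds. Yet $E(Y^u\mid Z=0,\mathbf M^u=m)=3m(u)-2um'(u)$, which gives $\tau^u_{\rm MF}(0)=-u^2/2$. Section 4.2 recovers the correct value from the same observed law.

### 2.2 Three Principal Components

Let $\zeta_0,\zeta_1,\zeta_2$ be independent standard normal variables and set $M^t(z)=\zeta_0+\zeta_1t+(\zeta_2+z)t^2$. Let $q_1,q_2$ be the quadratics with $\int_0^1q_i(x)x^j\,dx=\mathbf 1(i=j)$ for $j=0,1,2$. The polynomial $\gamma(s,t)=t^2q_2(s/t)-t^4q_1(s/t)$ satisfies $\int_0^t\gamma(s,t)M^s(z)\,ds=t^5(\zeta_2+z-t\zeta_1)$. For $c\in\mathbb R$, put

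$$
Y^t(z,m)=c\int_0^t\gamma(s,t)m(s)\,ds+(1-c)\,t^5(\zeta_2+z-t\zeta_1).
$$

This is a principal component model of the form in Zeng et al. (2021), with correlated mediator and outcome scores.

For $t>0$ the history determines the whole path, so (1.1) is trivial. For $t=0$ it holds because $\zeta_2-u\zeta_1$ is independent of $(\zeta_0,\zeta_1+u\zeta_2)$. The observed law is free of $c$, while the ACME is $cu^5$. No formula can identify it.

The published proof passes from conditional independence of successive pairs of increments to mean independence of the outcome and the whole discretized mediator path. That step fails in both examples.

## 3. Causal Mediation Framework

### 3.1 Setup and Causal Estimands

The treatment $Z$ is binary. All statements are conditional on covariates that are unaffected by the treatment and mediator, and we suppress them. The processes $M(0)$ and $M(1)$ have càdlàg paths on $[0,T]$. The potential outcome $Y^t(z,m)$ is defined for every càdlàg $m$, is jointly measurable, and depends on $m$ only through its restriction to $[0,t]$.

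Write $M=M(Z)$ and $Y^t=Y^t(Z,M)$. As in the theorem of Zeng et al. (2021), identification refers to the law of $(Z,M,Y)$, which we call the observed law. We return to sparse measurements in Section 4.2. The estimand is

$$
\tau^u_{\rm ACME}(z)=E\{Y^u(z,M(1))-Y^u(z,M(0))\},\qquad z=0,1 .
$$

Subtracting it from the total effect gives a natural direct effect.

Let $\mu^t(z,m)=EY^t(z,m)$ be the mean response and $U^t(z,m)=Y^t(z,m)-\mu^t(z,m)$ the individual deviation from it. Let $\|\cdot\|_t$ be the norm of $L^2[0,t]$. Unless stated otherwise, every model satisfies the following regularity conditions for all $z$ and $t$.

- **(R1)** $E\sup_s|M^s(z)|^4<\infty$ and $E\{\mu^t(z,M(z))^2\}<\infty$.
- **(R2)** There are a square-integrable random variable $A$ and a constant $C$, possibly depending on $t$, such that for all $m,m'$,
$$
|U^t(z,m)-U^t(z,m')|\le A\|m-m'\|_t,\qquad |U^t(z,m)|\le A+C\|m\|_t^2 .
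$$
- **(R3)** $0<P(Z=1)<1$, and $P_0$ and $P_1$ are equivalent, with square-integrable likelihood ratios.

For outcomes with finite variance, (R2) is weaker than the Lipschitz condition of Zeng et al. (2021). It leaves the form of $\mu$ unrestricted. Lagged effects may differ between units, but an instantaneous effect of $m(t)$ must be common to all units. We call a model *additive* if $U^t(z,m)$ does not depend on $m$.

### 3.2 Identification assumptions

Fix $\varepsilon>0$. For a target time $u$, let $a=\max(u-\varepsilon,0)$. For the mediator process under consideration and $t\in[a,u]$, define

$$
E_t=E(\,\cdot\mid\mathbf M^t),\qquad Q_t=E(\,\cdot\mid\mathbf M^t,M^u),\qquad \Pi_t=Q_t-E_t .
$$

The orthogonal projection $\Pi_t$ extracts what the endpoint $M^u$ adds to the history at $t$.

**Assumption 1 (Ignorability).** $Z$ is independent of the collection of potential mediators and potential outcomes.

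**Assumption 2 (Increment ignorability).** For each of the mediators $M(0),M(1)$, all $z,m,u$ and all $t\in[a,u]$,
$$
\Pi_t\{Y^u(z,m)-Y^t(z,m)\}=0 .
$$

This is the mean-independence form of (1.1), with each mediator conditioned on its own history. Under Assumption 1 it follows from (1.1) by taking $Z=z'$ and any smaller $\varepsilon$. It is unaffected by adding a time-constant confounder to the outcome.

**Assumption 3 (Ignorable earlier history).** For each of the two mediators and all $z,m,u$, we have $E_aU^u(z,m)=0$.

Assumption 3 is vacuous if $\varepsilon\ge T$ and $M^0$ is a pretreatment covariate. Theorem 2 shows that it cannot be dropped when it is not vacuous. Both examples in Section 2 satisfy it.

**Definition.** A *witness* at $u$ is a nonzero square-integrable function $G$ of $\mathbf M^u$ such that $E_aG=0$ and $\Pi_tG=0$ for all $t\in[a,u]$. The mediator is *complete at $u$* if it has no witness.

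Completeness involves no potential outcomes. Under Assumption 1, it is a property of the observed mediator law in each arm.

### 3.3 Identification results

**Theorem 1.** *Suppose Assumptions 1–3 hold and both mediators are complete at $u$. Then $f_z=\mu^u(z,\cdot)$ is the almost surely unique square-integrable function of $\mathbf M^u$ that satisfies, in the arm $Z=z$,*

$$
E_a\{Y^u-f_z(M)\}=0,\qquad \Pi_t\{Y^u-Y^t-f_z(M)\}=0\quad(a\le t\le u). \tag{3.1}
$$

*Moreover,*

$$
\tau^u_{\rm ACME}(z)=\int f_z(m)\,(P_1-P_0)(dm). \tag{3.2}
$$

*Without Assumption 3, (3.1) still has a unique solution. It is $E\{Y^u(z,m)\mid\mathbf M^a(z)\}$ evaluated at $m=M(z)$.*

In an additive model, (3.1) follows directly from the assumptions. The general case is harder because Assumption 2 concerns fixed paths, whereas the data involve a random path that may depend on the unit's own response function. The proof uses completeness both to justify this substitution and to obtain uniqueness.

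**Theorem 2.** *Let $u>0$.*

*(a) Suppose a model satisfies Assumptions 1–3 and $M(z)$ is not complete at $u$. Then $\tau^u_{\rm ACME}(z)$ takes every real value over the models that satisfy these assumptions and have the same observed law.*

*(b) If only Assumptions 1 and 2 are imposed, the same conclusion holds whenever $\mathbf M^a(z)$ is not almost surely constant.*

*(c) Suppose that in (a) there is a bounded witness. Then two models with the given mediator laws and bounded outcomes share an observed law, differ in $\tau^u_{\rm ACME}(1-z)$, and satisfy Assumptions 1–3 with independence in place of mean independence.*

Thus, under Assumptions 1–3, **the two ACMEs at time $u$ are identified if and only if both mediators are complete at $u$**. Part (c) shows that failure is not an artifact of working with means. Every incomplete Gaussian mediator has a bounded witness.

Theorem 1 also has observable consequences.

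**Corollary 1.** *(a) Under the conditions of Theorem 1, the regression $E(Y^u\mid Z=z,\mathbf M^u)$ equals $\mu^u(z,M)$ if and only if, in arm $z$,*

$$
E(Y^t\mid\mathbf M^t,M^u)=E(Y^t\mid\mathbf M^t)\qquad(a\le t\le u). \tag{3.3}
$$

*(b) Consider an observed law with square-integrable outcomes that satisfies (R3) and the fourth-moment condition in (R1). Suppose both mediators are complete at every time. The law arises from a model satisfying Assumptions 1–3 if and only if (3.1) is solvable for all $u$ and $z$. For some such laws it is not solvable, and these laws refute Assumptions 1 and 2 jointly.*

Condition (3.3) says that a later mediator value does not help to predict the current outcome. It is a noncausality condition of the type introduced by Sims (1972). Here it determines exactly when the regression in (1.2) is causal.

The restriction on instantaneous effects in (R2) matters. Appendix A.3 shows that Theorem 1 fails without it.

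## 4. Modeling the mediator process

### 4.1 Complete and incomplete mediators

For a Gaussian mediator, let $H_t$ be the closed linear span of $M^s-EM^s$, $s\le t$. Define the forecast errors and their closed span by

$$
R_t=M^u-E_tM^u,\qquad K=\overline{\operatorname{span}}\{R_t:a\le t\le u\}.
$$

**Theorem 3.** *(a) Let $N^t$, $a\le t\le u$, be adapted to and Markov with respect to the mediator history, with $N^u=M^u$. Suppose $\mathbf M^a$ and $N$ together determine $\mathbf M^u$. Suppose also that $E\{g(N^t)\mid M^u\}=0$ implies $g(N^t)=0$, for every $t$ and square-integrable $g(N^t)$. Then the mediator is complete at $u$.*

*(b) A Gaussian mediator is complete at $u$ if and only if $H_u=H_a\oplus K$.*

In words, a Gaussian mediator is complete when its path can be recovered from the history before the window and the successive forecasts of the single value $M^u$.

**Corollary 2.** *The following processes, with any deterministic mean path added, are complete for all $u$ and $\varepsilon$:*

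1. *finite-state Markov chains with bounded intensities, stationary reversible Markov processes, and Lévy processes;*
2. *moving averages $\int_0^t\kappa(t-s)\,dB_s$ with $\kappa\in L^2[0,T]$ nonzero almost everywhere, including all repeated integrals of Brownian motion;*
3. *the stationary Gaussian Matérn process of smoothness $3/2$.*

*For $0<u\le\varepsilon$, a Gaussian mediator is incomplete whenever $\bigcap_{t>0}H_t$ has dimension at least three. This covers:*

4. *finite principal component models with nondegenerate Gaussian scores, if three components are linearly independent on every interval $[0,t]$, $t>0$;*
5. *Matérn processes of smoothness above $2$, and the squared-exponential process.*

The kernel condition in item 2 parallels a completeness criterion for Gaussian Volterra markets (Mishura, Ottaviano and Vargiolu, 2023). That item includes arbitrarily smooth mediators. The obstacle in items 4 and 5 is that several independent features of the path are revealed at the same instant.

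Zeng et al. (2021) use three cubic spline components. These fall under item 4 unless their first polynomial pieces are linearly dependent.

### 4.2 A corrected mediation formula

Suppose $M(0)$ is Gaussian and $M(1)$ has the law of $M(0)+\delta$ for a deterministic $\delta$. We treat $z=0$ and take all expectations in the control arm. The other case follows by exchanging the arms.

By (R3) and the Cameron–Martin theorem (Janson, 1997, Chapter 14), there is $D\in H_u$ with $\operatorname{Cov}(D,M^s)=\delta(s)$ for $s\le u$. The likelihood ratio of $\mathbf M^u$ is $\mathcal E(D)=\exp\{D-\operatorname{Var}(D)/2\}$.

If $D\in H_a\oplus K$, choose a sequence of finite sums

$$
E_aD+\sum_{j=1}^nc_jR_{t_j}\longrightarrow D\quad\text{in }L^2,\qquad a\le t_1<\dots<t_n\le u .
$$

For each sum, put $L_j=\mathcal E(E_aD+\sum_{i\le j}c_iR_{t_i})$ for $j=0,\dots,n$.

**Theorem 4.** *Suppose Assumptions 1–3 hold, and either the mediator is complete at $u$ or the model is additive.*

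*(a) If $D\in H_a\oplus K$, which is automatic under completeness, then*

$$
\tau^u_{\rm ACME}(0)=\tau^u_{\rm MF}(0)-\lim\sum_{j=1}^nE\{(L_j-L_{j-1})Y^{t_j}\}. \tag{4.1}
$$

*If the mean response is also linear, in the sense that $f_0(M)-Ef_0(M)\in H_u$, then*

$$
\tau^u_{\rm ACME}(0)=\operatorname{Cov}(Y^u,D)-\lim\sum_{j=1}^nc_j\operatorname{Cov}(Y^{t_j},R_{t_j}). \tag{4.2}
$$

*(b) If $D\notin H_a\oplus K$, every real value of $\tau^u_{\rm ACME}(0)$ is compatible with the observed law, even among additive models.*

For the example of Section 2.1, we have $R_t=\int_t^u(u-s)\,dB_s$ and

$$
D=B_u=\frac{R_0}{u}+\int_0^u\frac{R_t}{(u-t)^2}\,dt .
$$

Since $\operatorname{Cov}(Y^u,D)=-u^2/2$ and $\operatorname{Cov}(Y^t,R_t)=-t(u-t)^2$, formula (4.2) gives $-u^2/2+\int_0^ut\,dt=0$, the true value.

Now take a finite principal component model with analytic components and $u\le\varepsilon$. Then $R_t=0$ for $t>0$. Among additive models, the ACME is therefore identified exactly when $\delta$ is a linear combination of $\operatorname{Cov}(M^0,M^{\cdot})$ and $\operatorname{Cov}(M^u,M^{\cdot})$.

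Formula (4.2) suits sparse data. It needs only $\delta$, the covariance of $M$, and the cross-covariance of $Y$ and $M$. When continuous, these functions are determined by two visits per unit, provided the visit times are independent of the processes and have a positive joint density, and the measurement errors are independent and centered (compare Yao, Müller and Wang, 2005). The correction uses $\operatorname{Cov}(Y^t,M^u)$ for $t<u$, the half of the surface that (1.2) ignores.

## 5. Discussion

Increment ignorability behaves like a parallel trends assumption. It permits some unmeasured confounding, it can be refuted by data, and its identifying power depends on the law of the mediator. The choice of mediator model is therefore part of the causal argument. For instance, integrated Brownian motion is complete, but an approximation by three analytic components is not.

These results do not overturn the empirical findings of Zeng et al. (2021), whose fitted outcome model is concurrent. If $Y^t(z,m)=\gamma m(t)+V^t(z)$, Assumption 2 gives $\operatorname{Cov}(Y^u-Y^t,R_t)=\gamma\operatorname{Var}(R_t)$ within each arm. One nondegenerate forecast error then identifies $\gamma$, but this identification rests on the concurrent form.

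Several limitations remain. We have not studied rates of estimation or covariates affected by the treatment. The general construction in Theorem 2 changes the potential outcomes at a single time, so continuity in time might compensate for incompleteness at isolated times. Section 2.2 shows that it does not do so in general. Finally, a literal reading of (1.1) also pairs increments of one potential mediator with the history of the other. The positive results and both examples in Section 2 hold under that reading, while Theorems 2 and 4(b) do not impose these extra conditions.

## Appendix

### A.1 Proof of Theorem 1

The conditioning fields of $Q_t$ increase with $t$, so $Q_sQ_t=Q_s$ for $s\le t$. We first localize completeness.

**Lemma 1.** *Let the mediator be complete at $u$, and let $b\in[a,u]$. If a square-integrable random variable $G$ satisfies $E_aG=0$ and $\Pi_sG=0$ for all $s\in[a,b]$, then $Q_bG=0$.*

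*Proof.* Since $\Pi_bG=0$, the variable $G'=Q_bG=E_bG$ is a function of $\mathbf M^b$. Hence $\Pi_sG'=0$ for $s\ge b$. For $a\le s\le b$ we have $Q_sG'=Q_sG$ and $E_sG'=E_sG$, so $\Pi_sG'=0$ and $E_aG'=0$. Completeness gives $G'=0$. ∎

Fix $z$ and $z'$, and write $M=M(z')$ and $U^t(m)=U^t(z,m)$. We do not yet use Assumption 3.

*Step 1: fixed paths.* Define $\bar U(m)=E_aU^u(m)$ on a countable $\|\cdot\|_u$-dense set of paths and extend it by continuity. This gives a version of $E_aU^u(m)$ for every $m$, which satisfies (R2) with $E_aA$ in place of $A$. Put $W=U^u-\bar U$. By construction and Assumption 2,

$$
E_aW(m)=0,\qquad \Pi_t\{W(m)-U^t(m)\}=0\quad(a\le t\le u). \tag{A.1}
$$

Suppose $m=m'$ on $[0,b)$, where $b\in[a,u]$. By (R2), $U^s(m)=U^s(m')$ for every $s\le b$. By (A.1), Lemma 1 applies to $W(m)-W(m')$, and so

$$
Q_b\{W(m)-W(m')\}=0. \tag{A.2}
$$

Shahn et al. (2022) make a related observation in discrete time: parallel trends under all strategies restricts effect modification.

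Each identity in (A.1) and (A.2) extends to countably valued random paths that are functions of $\mathbf M^a$, $\mathbf M^t$ and $\mathbf M^b$, respectively. To see this, multiply by the indicator of each possible value and sum. The random paths below are bounded by $1+\sup_s|M^s|$, so (R1) and (R2) supply a square-integrable dominating variable.

*Step 2: the random path.* Fix $t\in[a,u]$. Take partitions $0=t_0<\dots<t_n=u$ with mesh tending to zero, each containing $t$ as a point $t_l$. As in Zeng et al. (2021), we approximate by step paths. Define

$$
\xi_k(s)=\sum_{j<k}\frac{\lfloor nM^{t_j}\rfloor}{n}\,\mathbf 1(t_j\le s<t_{j+1}),\qquad k=0,\dots,n .
$$

Both $\xi_k$ and $\xi_{k+1}$ are countably valued functions of $\mathbf M^{t_k}$, and they agree on $[0,t_k)$. Use (A.2) with $b=t_k$, apply $Q_t$, and sum over $k=l,\dots,n-1$. This gives

$$
Q_t\{W(\xi_n)-W(\xi_l)\}=0,
$$

and the same then holds with $E_t$ in place of $Q_t$. Also, $\xi_l$ is a function of $\mathbf M^t$, and $U^t(\xi_l)=U^t(\xi_n)$. Applying (A.1) to $\xi_l$ therefore yields

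$$
\Pi_t\{W(\xi_n)-U^t(\xi_n)\}=0.
$$

The choice $t=a$ also yields $E_aW(\xi_n)=0$.

A càdlàg path is bounded and has countably many discontinuities, so $\|\xi_n-M\|_u\to0$. By (R2) and dominated convergence,

$$
E_aW(M)=0,\qquad \Pi_t\{W(M)-U^t(M)\}=0. \tag{A.3}
$$

*Step 3: identification.* Take $z'=z$. By Assumption 1, the law of $(M,Y)$ in arm $z$ is that of $(M(z),Y(z,M(z)))$. Let $f(M)=\mu^u(z,M)+\bar U(M)$, a square-integrable function of $\mathbf M^u$. Then $Y^u-f(M)=W(M)$. The difference $Y^t-U^t(M)=\mu^t(z,M)$ is a function of $\mathbf M^t$ and is annihilated by $\Pi_t$. Hence (A.3) is (3.1).

Two distinct solutions would differ by a witness, so the solution is unique. This proves the last assertion of the theorem.

Under Assumption 3, $\bar U=0$ for both values of $z'$, so $f=\mu^u(z,\cdot)$. The first identity in (A.3) gives $EU^u(z,M(z'))=0$. Thus $EY^u(z,M(z'))=\int f_z\,dP_{z'}$. By (R1) and (R3), this integral is finite and does not depend on the version of $f_z$. This proves (3.2). ∎

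### A.2 Proof of Theorem 2

(a) Place $Z$, $\{M(0),Y(0,\cdot)\}$ and $\{M(1),Y(1,\cdot)\}$ independently on a product space, keeping the law of each. This preserves the observed law and all assumptions.

Let $G=g(M(z))$ be a witness. As $t\uparrow u$, martingale convergence gives $E_tG=Q_tG\to G$. We may therefore take $g$ to depend only on the path on $[0,u)$.

By right continuity, the functionals $\int_0^uw(s)m(s)\,ds$, $w\in L^2[0,u]$, generate the $\sigma$-field of that path. By (R3), $g\,dP_{1-z}$ is a nonzero finite signed measure on this field. By uniqueness of Fourier transforms, the sine or cosine $\psi$ of one such functional satisfies $\int\psi g\,dP_{1-z}\ne0$. This $\psi$ is bounded and Lipschitz for $\|\cdot\|_u$.

For $c\in\mathbb R$, replace $Y^u(z,m)$ by

$$
Y^u(z,m)+c\,\psi(m)\{G-g(m)\}, \tag{A.4}
$$

and leave all other potential outcomes unchanged. The added term vanishes at $m=M(z)$, so the observed law is unchanged. The mean response changes by $-c\psi g$ and the deviation by $c\psi(m)G$, so (R1) and (R2) persist.

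For the mediator $M(z)$, Assumption 2 holds on intervals ending at $u$ because $\Pi_tG=0$. It holds on intervals starting at $u$ because $G$ is a function of $\mathbf M^u(z)$. Assumption 3 holds because $E_aG=0$. For $M(1-z)$, both hold by independence.

Finally, $EY^u(z,M(z))$ is unchanged, while $EY^u(z,M(1-z))$ changes by $-c\int\psi g\,dP_{1-z}$. This takes every real value.

(b) Repeat the argument with any nonzero bounded mean-zero function $G$ of $\mathbf M^a(z)$. It satisfies $\Pi_tG=0$ for $t\ge a$.

(c) Scale $G$ so that $|G|\le1$, and choose $\psi$ as above but with $\int\psi g\,dP_z\neq0$. Let $Z,M(0),M(1)$ be independent. For $c\in\{0,1\}$, let $S\in\{-1,1\}$ have conditional mean $cG$ given these variables. Set $Y^u(1-z,m)=\psi(m)S$, and set all other potential outcomes to zero.

Assumptions 2 and 3 hold as in (a). Because $S$ is binary, they hold as independence statements. For both values of $c$, the sign $S$ is symmetric and independent of $M(1-z)$, so the observed laws agree. However, $EY^u(1-z,M(z))=c\int\psi g\,dP_z$ depends on $c$. ∎

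### A.3 Proof of Corollary 1, and the role of (R2)

(a) The regression $r=E_uY^u$ satisfies $E_ar=E_aY^u$ and $\Pi_tr=\Pi_tY^u$. It therefore solves (3.1) exactly when $\Pi_tY^t=0$ for all $t\in[a,u]$.

(b) Necessity follows from Theorem 1, even without Assumption 3. Conversely, let $f_z^u$ be solutions. Take $Z$, $(M(0),Y_0)$ and $(M(1),Y_1)$ independent, with the observed treatment law and the two arm-specific laws. Define

$$
Y^t(z,m)=f^t_z(m)+Y_z^t-f_z^t(M(z)).
$$

This additive model has the given observed law. Assumptions 2 and 3 reduce to (3.1) for $M(z)$, and they hold by independence for $M(1-z)$.

For a law with no solution, let $T=\varepsilon=u=1$, and take $M=B$ and $Y^t=tB_1^2$ in both arms. Brownian motion is complete by Corollary 2. With $t_j=j/n$, put

$$
h=B_1^2-1,\qquad h_j=2(B_{t_j}-B_{t_{j-1}})(B_1-B_{t_j}).
$$

Then $\Pi_0h=h$, $\Pi_{t_j}h_j=h_j$, and $\sum_jh_j\to h$ in $L^2$. A solution $f$ would satisfy $E(fh)=E(B_1^2h)=2$. It would also satisfy

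$$
\sum_jE(fh_j)=\sum_j(1-t_j)E(B_1^2h_j)=\frac4n\sum_j(1-t_j)^2\longrightarrow\frac43,
$$

a contradiction. ∎

*The role of (R2).* Let $T=\varepsilon=2$, and let $S_1,S_2$ be symmetric signs with correlation $1/2$. In both arms, let the mediator equal $0$ on $[0,1)$, $S_1$ on $[1,2)$, and $S_2$ at time $2$. It is complete at $2$. Indeed, $\Pi_1G=0$ and $EG=0$ force $G=\beta S_1$, and then $\Pi_0G=\beta S_2/2$.

Set $Y^t(z,m)=0$ for $t<1$, and

$$
Y^t(z,m)=\{1-m(1)S_1\}(S_2-S_1/2)+\tfrac32\{m(1)-S_1\}\mathbf 1(t=2),\qquad 1\le t\le2 .
$$

We have $E\{Y^1(z,m)\mid S_1\}=0$ and $E\{Y^2(z,m)S_2\}=3/4-3/4=0$. Increments within $[1,2]$ are functions of $S_1$. Hence Assumption 2 holds, and Assumption 3 is vacuous. The observed outcome is identically zero, yet $\mu^2(z,m)=3m(1)/2$.

### A.4 Proofs of Theorem 3 and Corollary 2

*Theorem 3(a).* Let $G$ be a square-integrable function of $\mathbf M^u$ with $E_aG=0$ and $\Pi_tG=0$ on $[a,u]$. Fix $a\le s<t\le u$ and a bounded function $h$ of $\mathbf M^s$. Put $V=h(E_tG-E_sG)$. Since

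$$
Q_sE_tG=Q_sQ_tG=Q_sG=E_sG,
$$

we have $Q_sV=0$, and hence $E(V\mid M^u)=0$. The Markov property gives $E(V\mid N^t)=E(V\mid N^t,M^u)$. Thus $E(V\mid N^t)$ has conditional mean zero given $M^u$, and it vanishes by hypothesis.

For bounded $\varphi$, write $\tilde\varphi(N^s)=E_s\varphi(N^t)$. It follows that

$$
E\{Gh\varphi(N^t)\}=E\{(E_sG)h\varphi(N^t)\}=E\{Gh\tilde\varphi(N^s)\}.
$$

Apply this identity repeatedly to remove the latest time from $E\{Gh_0\prod_j\varphi_j(N^{t_j})\}$, where $h_0$ is a bounded function of $\mathbf M^a$ and the $\varphi_j$ are bounded. The result is $E(Gh')$ for a bounded function $h'$ of $\mathbf M^a$, which is zero. Such products generate the field of $\mathbf M^u$, so the monotone class theorem gives $G=0$.

*Theorem 3(b).* Suppose $H_u=H_a\oplus K$ and take $N^t=E_tM^u$. Its increments are independent of the past, and together with $\mathbf M^a$ it determines $\mathbf M^u$. Moreover,

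$$
E\{g(N^t)e^{i\lambda M^u}\}=E\{g(N^t)e^{i\lambda N^t}\}\,Ee^{i\lambda R_t}. \tag{A.5}
$$

The last factor never vanishes, so Fourier uniqueness gives the remaining hypothesis of (a).

Conversely, let $G\in H_u$ be nonzero and orthogonal to $H_a\oplus K$. Then $G-E_tG$ is orthogonal to $H_t$ and to $R_t$. It is therefore independent of $(\mathbf M^t,M^u)$, so $G$ is independent of $M^u$ given $\mathbf M^t$. It is also independent of $\mathbf M^a$. Hence $G$ and $\sin G$ are witnesses. ∎

*Corollary 2.* For item 1, take $N=M$. A chain with bounded intensities has invertible transition matrices. For a stationary reversible process, $E\{g(M^t)\mid M^u\}=(\mathcal P_{u-t}g)(M^u)$, where $\mathcal P$ is its self-adjoint, strongly continuous semigroup. If $\mathcal P_rg=0$, then $\|\mathcal P_{r/2}g\|^2=\langle g,\mathcal P_rg\rangle=0$, and repeated halving gives $g=0$. For a Lévy process, argue as in (A.5), since infinitely divisible characteristic functions have no zeros.

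For item 2 we use the theorem of Titchmarsh (1926). If $\kappa*g=0$ almost everywhere on $(0,t)$, then $\kappa$ and $g$ vanish almost everywhere on initial intervals whose lengths sum to at least $t$. Hence $H_t$ contains every Wiener integral on $[0,t]$, and $R_t=\int_t^u\kappa(u-s)\,dB_s$. If $\int_a^ug\,dB$ is orthogonal to every $R_t$, then $g(s)\kappa(u-s)=0$ almost everywhere on $(a,u)$, so $g=0$ there.

For item 3, use the state-space form

$$
M^t=e^{-\lambda t}\{(1+\lambda t)M^0+t\dot M^0\}+\sigma\int_0^t(t-s)e^{-\lambda(t-s)}\,dB_s,
$$

where $M^0$, $\dot M^0$ and $B$ are independent. For $t>0$, the space $H_t$ is spanned by $M^0$, $\dot M^0$ and the Wiener integrals on $[0,t]$. As in item 2, $K$ contains the Wiener integrals on $[a,u]$. If $a=0$, it also contains $R_0-\lim_{t\downarrow0}R_t=ue^{-\lambda u}\dot M^0$.

Finally, let $a=0$. A space $\bigcap_{t>0}H_t$ of dimension at least three contains a nonzero element orthogonal to $H_0$ and $R_0$. That element is automatically orthogonal to $R_t$ for $t>0$, so Theorem 3(b) gives incompleteness. In item 4, the spaces $H_t$, $t>0$, are nested and finite-dimensional, each of dimension at least three. In item 5, their intersection contains the value and the first two mean-square derivatives of the centered process at $0$. These are linearly independent because the spectral density is positive. ∎

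### A.5 Proof of Theorem 4

(a) The function $f=\mu^u(0,\cdot)$ satisfies (3.1) and (3.2). Under completeness this is Theorem 1, and in an additive model it is immediate from the assumptions.

The variable $h_j=L_j-L_{j-1}$ is a function of $(\mathbf M^{t_j},M^u)$. For $V\in H_u$ we have $E_t\mathcal E(V)=\mathcal E(E_tV)$. Since $E_{t_j}R_{t_j}=0$, it follows that $E_{t_j}h_j=0$, so $\Pi_{t_j}h_j=h_j$. Also, $L_0$ is a function of $\mathbf M^a$. By (3.1),

$$
\begin{aligned}
E\{f(M)(L_n-1)\}&=E\{Y^u(L_0-1)\}+\sum_jE\{(Y^u-Y^{t_j})h_j\}\\
&=E\{Y^u(L_n-1)\}-\sum_jE(Y^{t_j}h_j).
\end{aligned}
$$

Because $L_n\to\mathcal E(D)$ in $L^2$, the left side tends to $\tau^u_{\rm ACME}(0)$, and $E\{Y^u(L_n-1)\}$ tends to $\tau^u_{\rm MF}(0)$. This proves (4.1).

If $f$ is linear, then $\tau^u_{\rm ACME}(0)=\operatorname{Cov}\{f(M),D\}$. Repeating the calculation with $E_aD$ in place of $L_0-1$ and $c_jR_{t_j}$ in place of $h_j$ gives (4.2).

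(b) Let $G=g(M(0))$ be the component of $D$ orthogonal to $H_a\oplus K$. It is a witness by the proof of Theorem 3(b), and

$$
\int g\,dP_1=\operatorname{Cov}(G,D)=\operatorname{Var}(G)>0.
$$

Construction (A.4) therefore applies with $\psi\equiv1$, and this choice preserves additivity. ∎
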